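# The Cost of Exact Outlier Detection with the Gaussian Kernelized Spatial Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernelized spatial depth (KSD) of Chen, Dang, Peng, and Bart flags an observation whose depth, relative to $\ell$ training observations, is at most a threshold. Their algorithm spends $O(\ell^2)$ operations per query, although in fixed dimension the training set consists of only $O(\ell)$ numbers. We determine how far this cost can be reduced for the Gaussian kernel when answers must be exact. Our model is real arithmetic with square roots, exponentials, logarithms, branching, and arbitrary stored constants.

Fix a dimension $n\ge2$, almost any training set, and a threshold with depth values on both sides of it away from the training points. After unlimited preprocessing, the optimal worst-case cost of one yes-or-no decision is $\ell^2/4+O(\ell)$ operations, not counting additions and branching. When the training set is part of the input, computing the depths of $N$ queries has the same nonscalar cost, up to constant factors, as multiplying an $N\times\ell$ matrix by an $\ell\times\ell$ matrix. This second result holds in every fixed dimension. Even on the real line, the mean depth of $\ell$ numbers requires $\Omega(\ell^\omega)$ operations, where $\omega$ is the matrix multiplication exponent. No complexity hypothesis is assumed.

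**Index Terms**

Outlier detection, spatial depth, Gaussian kernel, lower bounds, matrix multiplication, Ax–Schanuel theorem.

## I. INTRODUCTION

An outlier detector is usually built once and consulted many times, so the cost of a query limits where it can be used. The spatial depth answers a query in time linear in the sample size $\ell$, but its contours cannot follow a half-moon or a ring. Chen et al. [9] removed this defect by evaluating the depth in the feature space of a kernel. Their *kernelized spatial depth* (KSD) has since been extended to functional data [19].

The price is $O(\ell^2)$ kernel evaluations and multiplications per query, which Chen et al. list, together with storage, as the first limitation of the method. There are reasons to hope that this price is avoidable. The detector returns a single bit, the training set can be preprocessed, and in low dimension the kernel matrix has only $O(\ell)$ degrees of freedom. We show that none of these facts leads to a subquadratic exact detector. We first review the two lines of work closest to ours.

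### A. Lower Bounds for Depths and Kernel Methods

Aloupis et al. [1] proved $\Omega(\ell\log\ell)$ lower bounds for the halfspace and simplicial depths in the plane, without preprocessing. Backurs et al. [3] and Shah et al. [20] obtained almost quadratic lower bounds for Gaussian kernel computations. Those bounds assume the Strong Exponential Time Hypothesis and require a dimension that grows faster than $\log\ell$. Fernandez et al. [10] gave unconditional bounds for algorithms that see the data only through a kernel oracle.

The closest result is due to Saha et al. [18], who proved matrix multiplication lower bounds for transformers computed by circuits with exponential and logarithmic gates. See also [22] for models with branching. In [18], the unconditional bound requires a dimension proportional to the number of points, so that arbitrary matrices can be written into the input. Our input may be a list of $\ell$ real numbers, which has no room for an arbitrary $\ell\times\ell$ matrix.

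### B. Lower Bounds in Algebraic Complexity

Counting algebraically independent parameters, two per multiplication, is the method of Motzkin [15]; see [7, Ch. 5]. Winograd [24], [25] showed that preprocessing halves the number of multiplications in a generic matrix-vector product. Bürgisser and Lickteig [8] studied the cost of testing whether a generic polynomial vanishes. Grigoriev and Vorobjov [13] proved bounds for decision trees with transcendental gates by counting faces of polyhedra.

The passage from programs to tensor rank goes back to Strassen [21] and Baur and Strassen [4]. Algebraic relations among exponentials and logarithms are governed by the theorems of Ax [2] and Risch [17]. Marcotte and Bruna [14] used Ax's theorem to count such relations on an analytic hypersurface, and our Lemma 4 begins with a count of the same kind.

### C. An Overview of the Results

We prove the following for exact computation with the Gaussian kernel in fixed dimension $n$.

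- *The cost of one decision.* Let $n\ge2$. For generic training sets and nondegenerate thresholds, the optimal worst-case cost is $\ell^2/4+O(\ell)$, whatever preprocessing is used. The multiplication count of the algorithm in [9], as written there, can therefore be improved by a factor of four and no more.
- *A tradeoff between storage and recomputation.* Under the same conditions, some query requires at least $\ell^2/2-O(\ell)$ stored constants, exponentials, and logarithms in total.
- *An equivalence with matrix multiplication.* For every $n\ge1$, computing many depths from the data is as hard as multiplying arbitrary matrices. The mean training depth, a single number, already has exponent $\omega$.

Two steps are new, to our knowledge. The first recovers the entire kernel matrix from an arbitrarily short arc of the decision boundary. The second differentiates a program with respect to individual kernel entries while holding the data fixed.

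### D. Outline of the Paper

Section II defines the depth and the model. Sections III and IV treat one query and many queries. Section V gives matching algorithms, and Section VI discusses limitations. The lower bounds are proved in the Appendix.

## II. THE KERNELIZED SPATIAL DEPTH AND ITS COST

### A. The Depth

We use $\kappa(\mathbf x,\mathbf y)=\exp(-\|\mathbf x-\mathbf y\|^2)$. Any other fixed bandwidths reduce to this case by rescaling the coordinates. For distinct observations $\mathcal X=\{\mathbf x_1,\dots,\mathbf x_\ell\}\subset\mathbb R^n$ and a query $\mathbf x\notin\mathcal X$, write
$$K_{ij}=\kappa(\mathbf x_i,\mathbf x_j),\quad d_{ij}=2-2K_{ij},\quad \delta_i=\sqrt{2-2\kappa(\mathbf x,\mathbf x_i)},\quad w_i=1/\delta_i .$$
In the feature space, the sum of the unit vectors from $\mathbf x$ to the observations has squared length
$$Q(\mathbf x)=\sum_{i,j}\frac{\delta_i^2+\delta_j^2-d_{ij}}{2\delta_i\delta_j}=\Big(\sum_i\delta_i\Big)\Big(\sum_iw_i\Big)-\sum_{i<j}d_{ij}w_iw_j. \tag{1}$$
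The KSD of [9] is $D_\kappa(\mathbf x,\mathcal X)=1-\sqrt{Q(\mathbf x)}/\ell$. The depth of a training observation is its depth relative to the other $\ell-1$. A query is an outlier if $D_\kappa(\mathbf x,\mathcal X)\le t$. For $t<1$ and $\mathbf x\notin\mathcal X$, this means
$$Q(\mathbf x)\ge\tau:=\ell^2(1-t)^2 .$$

### B. Programs

A *program* is a rooted tree that acts on a real input vector. Its *values* are the input coordinates, real constants attached to the nodes, and the results of earlier steps.

- A computation step applies one of $+,-,\times,\div,\sqrt{\ },\exp,\log$ to values.
- A branching step selects a child according to the sign and the integer part of a value.
- A leaf returns a label or a list of values.

The tree may be infinite, but every admissible input must reach a leaf after finitely many well-defined steps. Thus comparisons and lookups in tables of any size are allowed.

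On a given input, let $\mu$ count multiplications and divisions, and let $\nu$ count square roots, exponentials, and logarithms. The *cost* is $\mu+\nu$. The *nonscalar cost* omits multiplications and divisions by constants. Finally, let $\gamma$ be the number of distinct constants read plus the number of exponentials and logarithms evaluated.

## III. BOUNDS ON THE COST OF ONE DECISION

Let $\mathbb Q(\mathcal X)$ be the field generated by the coordinates of the observations. We call $\mathcal X$ *generic* if two conditions hold.

- (G1) The numbers $K_{ij}$, $i<j$, are algebraically independent over $\mathbb Q(\mathcal X)$.
- (G2) The products $x_{ik}x_{jk'}$, for $i<j$ and $1\le k,k'\le n$, are linearly independent over $\mathbb Q$.

Almost every $\mathcal X$ is generic, as shown after Lemma 1. Hence an i.i.d. sample from any density is generic with probability one.

For an explicit example, let the $n\ell$ coordinates be square roots of distinct primes. Square roots of distinct squarefree integers are linearly independent over $\mathbb Q$. This gives (G2) and the linear independence of the algebraic numbers $\|\mathbf x_i-\mathbf x_j\|^2$. The Lindemann–Weierstrass theorem then gives (G1).

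We call a threshold $t$ *nondegenerate* if the depth takes values both below and above $t$ on $\mathbb R^n\setminus\mathcal X$.

**Theorem 1:** *Let $n\ge2$ and $\ell\ge5$. Let $\mathcal X$ be generic and $t$ nondegenerate. Consider any program, depending arbitrarily on $\mathcal X$ and $t$, that decides for every $\mathbf x\in\mathbb R^n$ whether $D_\kappa(\mathbf x,\mathcal X)\le t$. There is a query at which*
$$\min\{2\mu+\nu,\ \gamma\}\ \ge\ \binom\ell2-\ell-2 . \tag{2}$$
*In particular, the worst-case cost is at least $(\ell-4)(\ell+1)/4$. Conversely, some program has worst-case cost at most $\ell^2/4+(n+5)\ell$.*

The program need not compute the depth or any kernel value. Even so, the bound on $\gamma$ shows that it must read or recompute about as many numbers as there are pairs of observations. A detector that stores only $O(\ell)$ numbers must evaluate $\ell^2/2-O(\ell)$ exponentials or logarithms on some query.

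By comparison, the ordinary spatial depth, a Gaussian kernel density estimate, and a Gaussian one-class SVM all give exact decisions at cost $O(n\ell)$. Theorem 1 therefore adds a computational distinction to those drawn in [9, Sec. VI] between KSD and density-based detection.

The assumption $n\ge2$ is necessary. On the line, the outlier region is a finite union of points and intervals, by the o-minimality of the real exponential field [23]. Comparisons with stored endpoints then suffice.

Chen et al. also propose four rules $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_4$ that estimate coordinatewise bandwidths from the data by means and medians of absolute differences. These do not help.

**Corollary 1:** *Let $n\ge2$ and $\ell\ge5$, and use any of these four rules. For almost every $\mathcal X$ and every nondegenerate $t$, the bound (2) holds with its right side decreased by one.*

## IV. BOUNDS ON THE COST OF MANY DEPTHS

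The threshold in [9] is selected from the depths of a whole test set or training set. We now let all observations be inputs, assume that they are distinct, and keep the kernel fixed.

Let $R(a,b,c)$ be the rank over $\mathbb R$ of the matrix multiplication tensor
$$\langle a,b,c\rangle=\sum_{i\le a,\ j\le b,\ k\le c}A_{ij}B_{jk}C_{ik}.$$
Within a factor of two, this is the number of nonscalar arithmetic operations needed to multiply an $a\times b$ matrix by a $b\times c$ matrix [21]. We have $R(\ell,\ell,\ell)=\ell^{\omega+o(1)}$. The bound $\omega\le9/4$ was recently announced in [16].

### A. Depths of a Test Set

**Theorem 2:** *Let $n\ge1$, $N\ge1$, and $\ell\ge36$. Suppose that a program computes $D_\kappa(\mathbf y_1,\mathcal X),\dots,D_\kappa(\mathbf y_N,\mathcal X)$ on a nonempty open set of inputs $(\mathcal X,\mathbf y_1,\dots,\mathbf y_N)$. Its worst-case nonscalar cost is at least $R(N,\ell,\ell)/162$. Conversely, nonscalar cost $O(n\,R(N,\ell,\ell))$ suffices.*

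The open set may be arbitrarily small. Restricting the data to be well separated, or tightly clustered, does not reduce the cost.

### B. Depths of the Training Set

**Theorem 3:** *Let $n\ge1$ and $V\subseteq\{1,\dots,\ell\}$ with $|V|\ge6$. A program that computes $\sum_{i\in V}D_\kappa(\mathbf x_i,\mathcal X)$ on a nonempty open set of training sets has worst-case nonscalar cost at least*
$$\tfrac19\big(\lfloor|V|/3\rfloor-1\big)^\omega .$$
*Conversely, for fixed $n$ and $\epsilon>0$, all training depths can be computed with $O(\ell^{\omega+\epsilon})$ operations in total.*

Thus the mean training depth has exponent exactly $\omega$. The theorem also applies to the training set bound of [9, Theorem 1]. Its empirical term averages a function of the depth that falls linearly from 1 to 0 on $[t,t+b]$. Near a sample with no depth equal to $t$ or $t+b$, this term is a nonconstant affine function of the sum in Theorem 3, with $V$ the set of observations whose depth lies in $(t,t+b)$.

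### C. A General Principle

Both theorems come from one statement. Let $\mathcal P$ be the set of positive definite $M\times M$ matrices with unit diagonal, with the entries above the diagonal as coordinates. The Gaussian kernel matrix $K(\mathbf z)$ of distinct points $\mathbf z=(\mathbf z_1,\dots,\mathbf z_M)$ lies in $\mathcal P$.

Call $f:\mathcal P\to\mathbb R$ *radical* if one formula, valid throughout $\mathcal P$, builds it from the entries and constants by arithmetic operations and square roots of positive quantities. Fix disjoint index sets $J_1,J_2,J_3$. Let $T_f(K)[A,B,C]$ be the third derivative of $f$ at $K$ in directions $A,B,C$ supported on the entries in $J_1\times J_2$, $J_2\times J_3$, and $J_1\times J_3$, respectively.

**Proposition 1:** *Let $f$ be radical. Suppose that a program computes $f(K(\mathbf z))$ with nonscalar cost at most $s$ on a nonempty open set of configurations of distinct points. Then:*

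*(a) $T_f(K(\mathbf z))$ has rank at most $9s$ for all $\mathbf z$ in a dense subset of some ball;*

*(b) at the identity matrix, $T_f(I)$ has complex border rank at most $9s$.*

The proposition applies beyond KSD. For example, it covers the determinant that appears in the Gaussian process likelihood.

**Corollary 2:** *Computing the determinant of the Gaussian kernel matrix of $\ell$ real numbers has worst-case nonscalar cost at least $\lfloor\ell/3\rfloor^\omega/9$.*

## V. AN ALGORITHMIC VIEW

The upper bound in Theorem 1 follows by applying Winograd's inner product identity [24] to (1). Below, $\sum'$ runs over odd $i$ with $i+1<j$.

**Algorithm 1: Deciding One Query**

Store $\mathcal X$, $\tau$, all $d_{ij}$, all $c_j=\sum' d_{ij}d_{i+1,j}$, and the answers at the training points.

1. IF $\mathbf x\in\mathcal X$, OUTPUT the stored answer.
2. Compute all $\delta_i$ and $w_i$, and compute $\pi_i=w_iw_{i+1}$ for odd $i<\ell$.
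3. FOR $j=2,\dots,\ell$, set $s_j=\sum'[(w_i+d_{i+1,j})(w_{i+1}+d_{ij})-\pi_i]-c_j$. If $j$ is even, add $d_{j-1,j}w_{j-1}$ to $s_j$.
4. OUTPUT "outlier" exactly when $(\sum_i\delta_i)(\sum_iw_i)-\sum_{j\ge2}w_js_j\ge\tau$.

Step 3 produces $s_j=\sum_{i<j}d_{ij}w_i$ with $\sum_j\lfloor j/2\rfloor\le\ell^2/4$ multiplications. The other steps cost at most $(n+5)\ell$.

For $N$ queries, place their weight vectors in the rows of an $N\times\ell$ matrix $W$. The last sums in (1) are the diagonal entries of $\frac12W(d_{ij})W^T$. They require the single product $W(d_{ij})$ and $O(n(N\ell+\ell^2))$ further operations. For the training depths, use the same formula with zeros on the diagonal of $W$. Since $R(N,\ell,\ell)\ge\max\{N\ell,\ell^2\}$, this proves the upper bounds in Theorems 2 and 3.

## VI. CONCLUSIONS AND FUTURE WORK

For generic data in dimension at least two, quadratic query cost is inherent in exact Gaussian KSD outlier detection. Processing many depths together saves exactly as much as fast matrix multiplication does, up to constant factors in nonscalar cost.

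The results have several limitations.

- They concern exact answers in the worst case. They do not exclude faster approximations, such as those based on the fast Gauss transform [12], or cheap decisions far from the boundary.
- Theorem 1 requires generic data. Special arithmetic structure, such as that of a grid, is not covered.
- Theorems 2 and 3 assume a fixed kernel and do not allow free preprocessing of the training set.

Two questions remain open here.

- Does merely listing the outliers of a training set require $\ell^{\omega-o(1)}$ operations?
- What is the optimal tradeoff among accuracy, storage, and query cost?

## APPENDIX

The proofs rest on the following form of the Ax–Schanuel theorem. We write $\operatorname{trdeg}$ for transcendence degree. Functions are *independent modulo constants* if no nontrivial rational linear combination of them is constant.

**Lemma 1 (Ax):** *Let $\lambda_1,\dots,\lambda_r$ be real analytic functions on a ball in $\mathbb R^k$ with coordinates $z_1,\dots,z_k$. If they are independent modulo constants, then*
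$$\operatorname{trdeg}_{\mathbb R}\mathbb R(z_1,\dots,z_k,\lambda_1,\dots,\lambda_r,\exp\lambda_1,\dots,\exp\lambda_r)\ge k+r .$$

Theorem 3 of [2] gives the bound $r+\rho$ without the coordinates, where $\rho$ is the rank of the Jacobian of the $\lambda_i$. Adjoining $k-\rho$ coordinates whose gradients complete a basis adds $k-\rho$ to the transcendence degree.

Apply Lemma 1 to the functions $-\|\mathbf x_i-\mathbf x_j\|^2$ of $\mathcal X$. They are independent modulo constants, since each contains its own monomial $x_{i1}x_{j1}$. Hence the coordinates and the $K_{ij}$ are algebraically independent functions of $\mathcal X$. Each of the countably many nonzero rational polynomials in them vanishes only on a null set. Almost every $\mathcal X$ is therefore generic.

An *arc* in a plane with affine coordinates $(u,v)$ is the graph $u=\eta(v)$ of an analytic function on an open interval.

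**Lemma 2:** *(a) Every nonempty open set of admissible inputs contains a ball on which the program follows one finite path and all its values are analytic.*

*(b) Restrict a decision program to a plane. Let $\Gamma$ be an arc such that both answers occur arbitrarily near each of its points. Then there is a disc on which the program follows one initial path with analytic values, and one of these values is nonconstant on the disc but constant on a subarc of $\Gamma$ within it.*

*Proof:* We begin with (b). Suppose that on a disc $U$ centered on $\Gamma$ the first $k$ steps agree, their values are analytic, and no value has the required property. Each nonconstant value is then nonconstant on every subarc. It therefore takes integer values at only countably many points of $\Gamma\cap U$.

Choose a disc $U'$ centered on $\Gamma$, with closure in $U$, on which no nonconstant value is an integer. Every value has constant sign and integer part on $U'$. So the next step has the same outcome throughout $U'$ if it branches, and has an analytic result if it computes.

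Repeat the construction. It cannot reach a leaf, because both answers occur in every disc. It cannot continue forever, because the program would not halt at a point common to the nested discs. Hence a value with the required property appears.

For (a), use the same construction with balls and without $\Gamma$. It must reach a leaf. □

**Lemma 3:** *Under the hypotheses of Theorem 1, there is a plane $\mathbf x=\mathbf a_0+u\mathbf a_1+v\mathbf a_2$, with $\mathbf a_0,\mathbf a_1,\mathbf a_2\in\mathbb Q^n$, containing an arc $\Gamma$ that avoids $\mathcal X$, on which $Q=\tau$, and across which $Q-\tau$ changes sign.*

*Proof:* Put $H=Q-\tau$. Since $n\ge2$, we can choose rational points $\mathbf a_0$ and $\mathbf a_0+\mathbf a_1$ at which $H$ has opposite signs and whose joining segment avoids $\mathcal X$. Choose a rational $\mathbf a_2$ independent of $\mathbf a_1$.

For every small $v$, the analytic function $H(\cdot,v)$ has a zero of odd order in $(0,1)$. For some odd $m$, the set $Z$ of these zeros $(u,v)$ of order $m$ is uncountable. It therefore contains one of its accumulation points.

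Near that point, the implicit function theorem shows that $\partial_u^{m-1}H=0$ defines an arc on which $\partial_u^mH\ne0$. This arc contains the nearby points of $Z$. By the identity theorem, $\partial_u^jH$ vanishes along it for every $j<m$. Since $m$ is odd, $H$ changes sign across it. □

**Lemma 4:** *The functions $w_iw_j$, $i<j$, are linearly independent over $\mathbb R$ on every subarc of $\Gamma$.*

*Proof:* Fix a subarc and put $\lambda_i=-\|\mathbf x-\mathbf x_i\|^2$. For $\mathbf r\in\mathbb Q^\ell$, define a polynomial on the plane by
$$P_{\mathbf r}=\sum_ir_i\lambda_i=-\Big(\sum_ir_i\Big)\|\mathbf x\|^2+2\Big\langle\mathbf x,\sum_ir_i\mathbf x_i\Big\rangle+\text{const}.$$

If $\mathbf r$ and $\mathbf r'$ are linearly independent, then $1,P_{\mathbf r},P_{\mathbf r'}$ are linearly independent over $\mathbb R$. Otherwise a nontrivial real combination of $\sum r_i\mathbf x_i$ and $\sum r_i'\mathbf x_i$ would be orthogonal to $\mathbf a_1$ and $\mathbf a_2$, giving
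$$\sum_{i<j}(r_ir_j'-r_jr_i')\big(\langle\mathbf a_1,\mathbf x_i\rangle\langle\mathbf a_2,\mathbf x_j\rangle-\langle\mathbf a_2,\mathbf x_i\rangle\langle\mathbf a_1,\mathbf x_j\rangle\big)=0 .$$
This contradicts (G2). In particular, $P_{\mathbf r}$ is nonconstant whenever $\mathbf r\ne0$.

Two such polynomials cannot both be constant on the subarc. If both are affine, their level sets meet in a single point. Otherwise, eliminating $\|\mathbf x\|^2$ places the subarc in a line, on which a polynomial with a nonzero $\|\mathbf x\|^2$ term is nonconstant.

Thus the space of $\mathbf r$ for which $P_{\mathbf r}$ is constant on the subarc has dimension $\varepsilon\in\{0,1\}$. Regard all functions on the subarc as functions of $v$. Then $\operatorname{trdeg}_{\mathbb R}\mathbb R(v,\eta)\le2-\varepsilon$, while Lemma 1 gives
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(v,\eta,\exp\lambda_1,\dots,\exp\lambda_\ell)\ge1+\ell-\varepsilon .$$
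Since $\exp\lambda_i=1-1/(2w_i^2)$, it follows that $\operatorname{trdeg}_{\mathbb R}\mathbb R(w_1,\dots,w_\ell)\ge\ell-1$.

The real polynomials in $w_1,\dots,w_\ell$ that vanish on the subarc therefore form a prime ideal $\mathcal I$ of height at most one. Suppose that $\mathcal I$ contains a nonzero quadratic form. Then $\mathcal I$ is principal. Its generator divides that form, so it is homogeneous. Hence $\mathcal I$ contains the homogeneous components of each of its members.

By (1), one member of $\mathcal I$ is the polynomial
$$\Big(\prod_kw_k\Big)\Big[\Big(\sum_i\frac1{w_i}\Big)\Big(\sum_iw_i\Big)-\tau-\sum_{i<j}d_{ij}w_iw_j\Big].$$
Its component of degree $\ell+2$ is $-(\prod_kw_k)\sum_{i<j}d_{ij}w_iw_j$. This is strictly negative on the subarc, a contradiction. □

**Proof of Theorem 1:** The upper bound is in Section V. For the lower bound, apply Lemma 2(b) to the arc of Lemma 3. We obtain an initial path and a nonconstant value $f$ that is constant on a subarc. It suffices to prove (2) with $\mu,\nu,\gamma$ counted on this path.

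Let $m\ge1$ be the least integer for which $\partial_u^mf$ does not vanish identically on the subarc. It exists because $f$ is analytic and nonconstant. The function $g=\partial_u^{m-1}f$ is constant on the subarc. Choose a point $p=(u_0,v_0)$ of the subarc with $v_0\in\mathbb Q$ and $\partial_ug(p)\ne0$.

Let $E$ be the field generated over $\mathbb Q(\mathcal X)$ by $u_0$ and by the following numbers, evaluated at $p$:

- both operands of each multiplication and division;
- the result of each square root and exponential;
- the operand of each logarithm.

At most $2\mu+\nu$ numbers are listed. Moreover, every value at $p$ is algebraic over the field generated by $\mathbb Q(\mathcal X)$, $u_0$, the constants read, and the results of exponentials and logarithms. Therefore
$$\operatorname{trdeg}_{\mathbb Q(\mathcal X)}E\le1+\min\{2\mu+\nu,\gamma\}. \tag{3}$$

By induction along the path, using the rules of differentiation, all partial derivatives of positive order of every value at $p$ belong to $E$. Differentiating $g(\eta(v),v)=\text{const}$ repeatedly shows that all derivatives of $\eta$ at $v_0$ belong to $E$. So do those of $\|\mathbf x-\mathbf x_i\|^2$ along the arc.

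Put $E'=E(t,\delta_1(p),\dots,\delta_\ell(p))$. All Taylor coefficients at $v_0$ of $\kappa(\mathbf x,\mathbf x_i)$, $\delta_i$, and $w_i$ along the arc lie in $E'$. On the arc, (1) reads
$$\sum_{i<j}d_{ij}\,w_iw_j=\Big(\sum_i\delta_i\Big)\Big(\sum_iw_i\Big)-\tau .$$
Equating Taylor coefficients gives a linear system for the $d_{ij}$ with coefficients in $E'$. By Lemma 4, its real solution is unique. Cramer's rule, applied to a finite subsystem of full rank, gives $d_{ij}\in E'$ and hence $K_{ij}\in E'$.

Combining (G1) with (3), we obtain
$$\binom\ell2\le\operatorname{trdeg}_{\mathbb Q(\mathcal X)}E'\le\min\{2\mu+\nu,\gamma\}+\ell+2 .$$
This is (2). The bound on the cost follows from $\mu+\nu\ge(2\mu+\nu)/2$. □

**Proof of Corollary 1:** Up to a null set, the space of training sets is a finite union of open cells on which each bandwidth $\sigma_k$ is a nonzero rational linear form in $x_{1k},\dots,x_{\ell k}$. Suppose that a rational combination
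$$\sum_k\sigma_k^{-2}\sum_{i<j}r_{ij}(x_{ik}-x_{jk})^2$$
of the kernel exponents is constant on a cell. The terms for different $k$ involve disjoint variables, so $\sum r_{ij}(x_{i1}-x_{j1})^2$ is a constant multiple of $\sigma_1^2$. This determines $(r_{ij})$ up to scale.

By Lemma 1, the $K_{ij}$ therefore have transcendence degree at least $\binom\ell2-1$ over $\mathbb Q(\mathcal X)$ for almost every $\mathcal X$.

Now repeat the preceding proofs with the inner product $\mathbf x^T\boldsymbol\Sigma^{-1}\mathbf y$, choosing $\mathbf a_0,\mathbf a_1,\mathbf a_2$ from the dense set $\boldsymbol\Sigma\mathbb Q^n$. Their coordinates and the entries of $\boldsymbol\Sigma$ lie in $\mathbb Q(\mathcal X)$, as the proof of Theorem 1 requires. The relation excluded by (G2) in Lemma 4 still has rational coefficients. Only the final count changes, by one. □

**Proof of Proposition 1:** By Lemma 2(a), we may work on a ball where the program follows one path with analytic values. A product can be formed from two squares, and a quotient from a reciprocal and a product. We may thus assume that there are at most $3s$ steps
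$$v_h=\psi_h(u_h),$$
where $u_h$ is nonconstant and $\psi_h$ is a square, reciprocal, square root, exponential, or logarithm. Every other value is an affine combination of the inputs and earlier $v_h$.

*Step 1: Derivations that change one kernel entry.* Let $F$ be the field of functions generated over $\mathbb R$ by the $k=nM$ input coordinates, the kernel entries, the program values, and the intermediate quantities in the formula for $f$. For a pair $e=\{i,j\}$, put $\lambda_e=-\|\mathbf z_i-\mathbf z_j\|^2$, so that $K_e=\exp\lambda_e$.

Let $\mathcal L$ consist of all $\lambda_e$, all operands of exponential steps, and all results of logarithmic steps. For $\lambda\in\mathcal L$, both $\lambda$ and $\exp\lambda$ lie in $F$. Choose a maximal subset $\mathcal L_0\subseteq\mathcal L$ that is independent modulo constants and contains every $\lambda_e$. Put $r=|\mathcal L_0|$.

For an $\mathbb R$-linear derivation $\partial:F\to F$, define
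$$\theta_\partial(\lambda)=\frac{\partial(\exp\lambda)}{\exp\lambda}-\partial\lambda,\qquad\lambda\in\mathcal L .$$
Each $\lambda\in\mathcal L$ has the form $c+\sum q_i\lambda_i$, with $c\in\mathbb R$, $q_i\in\mathbb Q$, and $\lambda_i\in\mathcal L_0$. Clearing denominators, exponentiating, and taking logarithmic derivatives gives
$$\theta_\partial(\lambda)=\sum q_i\theta_\partial(\lambda_i). \tag{4}$$

Consider the $F$-linear map
$$\partial\longmapsto\big(\partial\mathbf z,\ (\theta_\partial(\lambda))_{\lambda\in\mathcal L_0}\big)\in F^{k+r}.$$
A derivation in its kernel obeys the usual chain rule at every exponential and logarithm, by (4). It annihilates the inputs, so by induction it annihilates every generator of $F$. The map is therefore injective.

The space of derivations has dimension $\operatorname{trdeg}_{\mathbb R}F$, which is at least $k+r$ by Lemma 1. Hence the map is bijective. For each pair $e$, take the preimage of the unit vector indexed by $\lambda_e$. This derivation $\partial_e$ satisfies
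$$\partial_e\mathbf z=0,\qquad \partial_eK_e=K_e,\qquad \partial_eK_{e'}=0\quad(e'\ne e),\qquad \theta_{\partial_e}(\lambda)\in\mathbb Q\quad(\lambda\in\mathcal L). \tag{5}$$

For a real array $A$, write $\partial_A=\sum_eA_e\partial_e$. Derivations obey the usual rules for arithmetic operations and square roots. Since $f$ is radical and $A,B,C$ have disjoint supports,
$$\partial_A\partial_B\partial_C f(K)=T_f(K)[A\circ K,\ B\circ K,\ C\circ K], \tag{6}$$
where $\circ$ is the entrywise product.

*Step 2: Differentiating the program.* Define $L_h(A)=\partial_Au_h+\theta_{\partial_A}(u_h)$ if $\psi_h=\exp$, and $L_h(A)=\partial_Au_h$ otherwise. This is a linear form in $A$ with coefficients in $F$. By (5), the following hold:

- $\partial_Av_h-\psi_h'(u_h)L_h(A)$ is a real constant;
- $\partial_A\psi_h^{(j)}(u_h)=\psi_h^{(j+1)}(u_h)L_h(A)$ for $j\ge1$;
- $\partial_AL_h(B)=\partial_A\partial_Bu_h$.

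Dropping the index $h$, we obtain
$$\partial_B\partial_Cv=\psi''L(B)L(C)+\psi'\,\partial_B\partial_Cu$$
and
$$\begin{aligned}\partial_A\partial_B\partial_Cv={}&\psi'''L(A)L(B)L(C)+\psi'\,\partial_A\partial_B\partial_Cu\\&+\psi''\big[L(A)\,\partial_B\partial_Cu+L(B)\,\partial_A\partial_Cu+L(C)\,\partial_A\partial_Bu\big].\end{aligned}$$

By the first identity and induction, $\partial_B\partial_C$ of any value lies in the $F$-span of the forms $L_h(B)L_h(C)$. The same holds for the other two pairs of directions. By the second identity and induction, $\partial_A\partial_B\partial_C$ of any value has the form
$$\sum_h\big[\alpha_h(A)L_h(B)L_h(C)+L_h(A)\beta_h(B)L_h(C)+L_h(A)L_h(B)\chi_h(C)\big],$$
where $\alpha_h,\beta_h,\chi_h$ are linear forms over $F$. This is a sum of at most $9s$ tensors of rank one.

Apply this to the output and evaluate at any $\mathbf z$ where the finitely many denominators are nonzero. All entries of $K(\mathbf z)$ are positive, so the rescaling in (6) preserves rank. This proves (a).

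*Step 3: Moving the points apart.* Let $P$ be a polynomial that vanishes on all complex tensors of rank at most $9s$. By (a) and continuity, $P(T_f(K(\mathbf z)))=0$ throughout the ball.

Fix $\mathbf z$ in the ball. The function $c\mapsto P(T_f(K(c\mathbf z)))$ is analytic on $(0,\infty)$ and vanishes near $c=1$, so it vanishes identically. As $c\to\infty$, we have $K(c\mathbf z)\to I\in\mathcal P$. Hence $P(T_f(I))=0$. Thus $T_f(I)$ lies in the Zariski closure of the tensors of rank at most $9s$, which is (b). □

**Proof of Theorem 2:** Let $s$ be the worst-case nonscalar cost. With $N$ additional squarings, the program computes the radical function $f=\sum_iQ(\mathbf y_i)$ of the kernel matrix of all $N+\ell$ points. Let $J_1$ index the queries, and let $J_2,J_3$ index disjoint sets of $m=\lfloor\ell/2\rfloor$ training points.

Write $w_{ij}=(2-2K_{ij})^{-1/2}$, whose derivative in $K_{ij}$ is $w_{ij}^3$. By (1), the only terms of $f$ involving an entry $K_{jk}$, with $j\in J_2$ and $k\in J_3$, are $2K_{jk}w_{ij}w_{ik}$ for $i\in J_1$. Hence
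$$T_f(K)[A,B,C]=2\sum_{i,j,k}(w_{ij}^3A_{ij})\,B_{jk}\,(w_{ik}^3C_{ik}).$$
This is $\langle N,m,m\rangle$ after rescaling the variables. Proposition 1(a) gives $R(N,m,m)\le9(s+N)$.

Since $m\ge18$, we have $R(N,m,m)\ge Nm\ge18N$, and so $s\ge R(N,m,m)/18$. Finally, $\ell\le3m$, so block multiplication gives $R(N,\ell,\ell)\le9R(N,m,m)$. □

We now use Bini's theorem [6], in the form that the complex border rank of $\langle m,m,m\rangle$ is at least $m^\omega$. The exponent $\omega$ is the same over $\mathbb R$ and $\mathbb C$; see [7, Ch. 15].

**Proof of Theorem 3:** Let $Q_i$ be the quantity (1) for $\mathbf x_i$ relative to the other observations. Up to an affine transformation, the program computes
$$f=\sum_{i\in V}\sqrt{Q_i}.$$
On $\mathcal P$, the feature vectors are linearly independent, so $Q_i>0$. Thus $f$ is radical.

Choose disjoint sets $J_1,J_2,J_3\subseteq V$ of size $m=\lfloor|V|/3\rfloor$. Restrict $A,B,C$ to matrices whose row and column sums are all zero.

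At $K=I$, every $Q_i$ equals $q=\ell(\ell-1)/2$. By symmetry, $\partial Q_i/\partial K_e$ depends there only on whether $i\in e$. The first derivatives of $Q_i$ in the directions $A,B,C$ therefore vanish. The chain rule gives
$$T_f(I)[A,B,C]=\frac1{2\sqrt q}\sum_{i\in V}T_{Q_i}(I)[A,B,C].$$

For $i\in J_1$, the calculation in the preceding proof, with all $w_{ij}=2^{-1/2}$, yields
$$T_{Q_i}(I)[A,B,C]=\frac14\sum_{j,k}A_{ij}B_{jk}C_{ik}.$$
The groups $J_2$ and $J_3$ contribute symmetrically. For $i$ outside the three groups, $Q_i$ is affine in the entries being varied and contributes nothing. Hence
$$T_f(I)[A,B,C]=\frac3{8\sqrt q}\operatorname{tr}(ABC^T).$$

Matrices with zero row and column sums are exactly the linear operators on the orthogonal complement of $(1,\dots,1)$. The restricted tensor is thus a nonzero multiple of $\langle m-1,m-1,m-1\rangle$. Restriction does not increase border rank, so Proposition 1(b) gives $9s\ge(m-1)^\omega$. □

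**Proof of Corollary 2:** Take $f=\det$ and three disjoint groups of size $\lfloor\ell/3\rfloor$. The terms of degree three in the off-diagonal entries come from 3-cycles. Hence $T_f(I)[A,B,C]=2\operatorname{tr}(ABC^T)$, and Proposition 1(b) applies. □
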